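# How Many Stubborn Individuals Prevent Overload in Opinion Dynamics on Interdependent Topics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a continuous-time model of Ye, Trinh, Lim, Anderson and Ahn, individuals discuss topics coupled by a logic matrix, and fast discussion can make their opinions diverge. Convergence is known to return if everyone is sufficiently stubborn. We ask how many stubborn individuals are actually needed. The worst case is taken over all fixed weighted directed networks of $n$ individuals that have a spanning tree and obey a given, possibly infinite, limit on the interaction rate. Let $q$ be the length of the shortest directed ring that can diverge under this limit. We prove that $\lceil n/q\rceil$ stubborn individuals can be necessary, and that $1+6(n-1)/q$ suitably chosen, sufficiently stubborn ones always suffice. The answer is exactly $\lceil n/q\rceil$ when $q\ge72$, and also when the rate limit is just above its critical value. This formula can fail for small $q$. The proof rests on a matrix theorem: for $m\ge71$, deleting at most a fraction $1/(m+1)$ of the rows and corresponding columns of any stochastic matrix can bring its spectrum into the convex hull of the roots of unity of order at most $m$.

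*Key words:* opinion dynamics; stubborn individuals; directed networks; stochastic matrices; numerical range

## 1 Introduction

Stubbornness, meaning attachment to one's initial opinion, entered opinion dynamics with the models of Taylor [2] and of Friedkin and Johnsen [3]. Logical dependence between topics was added in [4,5], and has since been studied with heterogeneous belief systems [6] and signed networks [7].

Ye, Trinh, Lim, Anderson and Ahn [1] brought logical dependence into continuous time. In their Model 1, individuals exchange opinions that have already passed through a logic matrix. They found that fast exchange can destabilise the network, and likened this to cognitive overload. They gave a rate below which overload is impossible and asked when that bound is tight. They also left stubborn individuals in Model 1 for further study. For a network that is already overloaded, their only convergence result [1, Lemma 3] requires all $n$ individuals to be sufficiently stubborn.

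Related literature does not supply a smaller number. Ren [8] identified a critical rotation angle for a given network of vehicles. Single-node pinning [9] relies on strong coupling being stabilising, which is what fails here. The classical eigenvalue regions for stochastic matrices [10,11] depend on the order of the matrix. The closest results are those of Kellogg and Stephens [12] and Johnson [13], which confine the spectrum, and in the doubly stochastic case the numerical range, using the cycle lengths of the graph. To apply them one would have to break every long cycle. In a complete graph, this leaves only a bounded number of individuals non-stubborn.

### 1.1 Contributions of This Paper

Let $q$ be the length of the shortest ring that can be overloaded. A network built from disjoint rings of this length needs one stubborn individual per ring. We show that no network needs more than six times as many, however dense it is and however unequal its weights are.

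Under an explicit condition, **no network needs even one more** (Theorem 2). The condition holds whenever $q\ge72$. It also holds just above the critical rate, for every logic matrix that has a finite critical rate. For unlimited rates, if the largest argument $\theta$ of an eigenvalue of the logic matrix satisfies $0<\theta\le\pi/71$, then the worst-case number is exactly

$$\left\lceil \frac{n}{\lfloor\pi/\theta\rfloor+1}\right\rceil .$$

Some restriction is unavoidable. As $\theta\uparrow\pi/2$, the fraction of a large worst-case network that can remain non-stubborn has exact order $\pi/2-\theta$ (Theorem 3). The upper bounds also extend to heterogeneous logic matrices that satisfy a common sector condition (Theorem 4).

The main tool is Theorem 1. Its proof builds on several known ideas: cycle decompositions of the numerical range [13], diagonal scaling of Laplacians [14], loop erasure [15], greedy opinion maximisation [16], and a counting argument resembling distance domination in trees [17]. The new steps are a stability criterion that tolerates long cycles, and a selection rule that meets it using at most one node in $q$.

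Section 2 states the problem. Section 3 proves the matrix theorem, and Section 4 applies it. Section 5 gives examples and Section 6 concludes.

## 2 Background and Formal Problem Statement

We write $\jmath=\sqrt{-1}$ and $z^*$ for the conjugate transpose. Inequalities between vectors or matrices are entrywise. The principal submatrix of $A$ on an index set $U$ is $A_U$.

An *M-matrix* is a real matrix with nonpositive off-diagonal entries whose eigenvalues have nonnegative real parts. For a real matrix $Z$ with nonpositive off-diagonal entries, let $\mathcal K(Z)$ be the set of real diagonal $X$ such that $Z-X$ is an M-matrix. The convexity below is Cohen's theorem [18], and the rest is standard [19, Ch. 6].

**Lemma 1.**

1. *If $x>0$ and either $(Z-X)x\ge0$ or $x^\top(Z-X)\ge0$, then $X\in\mathcal K(Z)$.*
2. *The set $\mathcal K(Z)$ is closed and convex. If it contains $X$, it contains every diagonal $X'\le X$, and $Z-X'$ is nonsingular when $X'_{ii}<X_{ii}$ for all $i$.*
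3. *If $Z$ is a nonsingular M-matrix, there are $x,y>0$ with $Zx>0$ and $y^\top Z>0$.*

### 2.1 Graph Theory

A network on $n$ individuals is given by weights $a_{ij}\ge0$, $i\ne j$. We say that $i$ *listens to* $j$ if $a_{ij}>0$. The Laplacian $\mathcal L$ has entries $l_{ij}=-a_{ij}$ and $l_{ii}=\sum_{j\ne i}a_{ij}$. A *ring* is a group in which each member listens to the next, cyclically.

**Assumption 1.** The network has a directed spanning tree. That is, some individual, called a root, can be reached from every other by following the listening relation.

### 2.2 Opinion Dynamics Model and Problem Statement

In Model 1 of [1], the opinions $x_i\in\mathbb R^d$ obey

$$\dot x_i=\sum_j a_{ij}C(x_j-x_i)+(C-I)x_i+b_i\big(x_i(0)-x_i\big). \tag{1}$$

Here $C\in\mathbb R^{d\times d}$ is the logic matrix and $b_i\ge0$. Individual $i$ is *stubborn* if $b_i>0$. We retain the spectral hypothesis of [1].

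**Assumption 2.** The matrix $C$ has a semisimple eigenvalue $1$, and its other eigenvalues have real part less than $1$.

With $B=\operatorname{diag}(b_i)$, the system matrix is

$$M=-\big(I+(\mathcal L-I)\otimes C+B\otimes I\big).$$

If $M$ is Hurwitz, all opinions converge exponentially fast. Triangularising $C$ shows that the eigenvalues of $-M$ are those of the matrices

$$\lambda\mathcal L+(1-\lambda)I+B,\qquad \lambda\text{ an eigenvalue of }C. \tag{2}$$

Fix a rate limit $\bar l\in(0,\infty]$. For a given network, consider the least number of stubborn individuals with which $M$ can be made Hurwitz. **The problem is to find its maximum $s_n$ over all networks of $n$ individuals that satisfy Assumption 1 and $l_{ii}\le\bar l$ for all $i$.**

Adding stubbornness can destroy stability, as Section 5 shows. We therefore prove the upper bounds in a stronger form. A set $S$ is *safe* if there is $b^*>0$ such that $M$ is Hurwitz for every $B\ge0$ with $b_i\ge b^*$ on $S$.

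### 2.3 Overloaded Rings

Write the nonzero eigenvalues of $C$ as $\lambda_k=|\lambda_k|e^{\jmath\theta_k}$, with $|\theta_k|\le\pi$. Define

$$c_k(\ell)=\cos\theta_k+\frac{1-\operatorname{Re}\lambda_k}{\ell|\lambda_k|},\qquad
\Omega=\big\{\mu\in\mathbb C:\operatorname{Re}(e^{\jmath\theta_k}\mu)\le c_k(\bar l)\text{ for all }k\big\}.$$

These definitions come from the identity

$$\operatorname{Re}\big(\lambda_k\ell(1-\mu)+1-\lambda_k\big)=\ell|\lambda_k|\big(c_k(\ell)-\operatorname{Re}(e^{\jmath\theta_k}\mu)\big). \tag{3}$$

A ring of $r$ individuals with weights $\ell$ has Laplacian eigenvalues $\ell(1-\mu)$, where $\mu^r=1$. So it can be made exponentially unstable within the rate limit exactly when an $r$-th root of unity lies outside $\Omega$. Put

$$q=\text{the least order of a root of unity outside }\Omega,\qquad \delta=1-\min_kc_k(\bar l).$$

The convex set $\Omega$ contains $1$, so $q\ge2$. The eigenvalue $1$ of $C$ gives $\delta\ge0$. Moreover, $q<\infty$ if and only if $\delta>0$, which is equivalent to

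$$\bar l>l^*:=\min_{k:\,\theta_k\ne0}\frac{1-\operatorname{Re}\lambda_k}{|\lambda_k|-\operatorname{Re}\lambda_k}.$$

An empty minimum is $\infty$. The fraction equals the first term of the sufficient bound in [1, Corollary 2].

If $q\ge4$, then $\Omega$ contains the regular $(q-1)$-gon and hence its inscribed disc. Thus

$$\delta\le1-\cos\frac{\pi}{q-1}\le\frac{\pi^2}{2(q-1)^2}. \tag{4}$$

Finally, let $\theta=\max_k|\theta_k|$. Over the $r$-th roots of unity $\mu\ne1$, the largest value of $|\arg(1-\mu)|$ is $\pi/2-\pi/r$. Therefore

$$q=\lfloor\pi/\theta\rfloor+1,\qquad \delta=1-\cos\theta\qquad\text{if }\bar l=\infty\text{ and }\theta>0. \tag{5}$$

## 3 Principal Submatrices of a Substochastic Matrix

In this section $P$ is a nonnegative matrix indexed by a set $V$ of $N$ nodes. Its row sums are at most $1$ and its spectral radius is less than $1$. We put $K=I-P$ and fix integers $m\ge1$ and $q=m+1$. The *$P$-chain* jumps from $v$ to $j$ with probability $p_{vj}$, and disappears with the remaining probability.

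We say that $P_U$ is *confined to* a convex set if, for some positive diagonal $D$, the ratio $z^*DP_Uz/z^*Dz$ lies in the interior of that set for every complex $z\ne0$. For $0\le\delta<1$, let $\Omega_{m,\delta}$ be the convex hull of the disc $|\mu|\le1-\delta$ and the roots of unity of order at most $m$.

### 3.1 A Criterion Based on Short Returns

A walk $\omega=(v_0,\dots,v_k)$, $k\ge0$, has weight $p(\omega)=\prod_{t<k}p_{v_tv_{t+1}}$. It is a *short return* at $v$ if $k\ge1$, it visits $v$ exactly at times $0$ and $k$, and it contains at most $m$ distinct nodes. Its length is unrestricted.

Let $\gamma_v$ be one minus the total weight of the short returns at $v$, and let $\Gamma=\operatorname{diag}(\gamma_v)$. The chain is transient, so $\gamma_v>0$.

**Lemma 2.** *Let $R,\delta>0$ satisfy $R+q\le1/\delta$. If $\Gamma_U/R\in\mathcal K(K_U)$, then $P_U$ is confined to $\Omega_{m,\delta}$.*

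***Proof:*** *Step 1: returns that leave $U$.* For $v\in U$, define $\hat\gamma_v\ge\gamma_v$ in the same way as $\gamma_v$, but counting only short returns contained in $U$.

Start the chain at $j\in U$. The $j$-th entry of $g=K_U^{-1}(\hat\gamma-\gamma)$ is the expected number of times, before the first exit from $U$, at which a short return leaving $U$ begins. Each such return is still in progress at the first exit. Their starting nodes are therefore distinct. These nodes and the exit node all lie on the earliest such return, so $g\le(m-1)\mathbf 1$.

For small $\eta>0$, the vector $g+\eta K_U^{-1}\mathbf 1$ has entries in $(0,m]$. Applying Lemma 1 to it gives $(\hat\Gamma-\Gamma_U)/m\in\mathcal K(K_U)$. A convex combination with $\Gamma_U/R$ gives $\hat\Gamma/(R+m)\in\mathcal K(K_U)$. Since $\delta<1/(R+m)$, the matrix $K_U-\delta\hat\Gamma$ is a nonsingular M-matrix. Choose $x,y>0$ with

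$$\nu:=K_Ux>\delta\hat\Gamma x,\qquad \xi:=K_U^\top y>\delta\hat\Gamma y, \tag{6}$$

and set $D=\operatorname{diag}(y_v/x_v)$.

*Step 2: expansion over walks.* Fix a real $\varphi$, and let $c$ be the maximum of $\operatorname{Re}(e^{\jmath\varphi}\mu)$ over $\Omega_{m,\delta}$. It suffices to show that

$$Q:=c\,z^*Dz-\operatorname{Re}(e^{\jmath\varphi}z^*DP_Uz)>0\qquad\text{for }z\ne0.$$

Give each walk $\omega=(v_0,\dots,v_k)$ in $U$ the mass $\xi_{v_0}p(\omega)\nu_{v_k}$. Call a time $t\in\{0,\dots,k\}$ *open* if no short return within $\omega$ begins at $t$. Since $x=\sum_rP_U^r\nu$ and $y^\top=\xi^\top\sum_rP_U^r$, summing over walks with these masses gives the following totals.

| Quantity counted | Total |
|---|---|
| visits to $v$ | $y_vx_v$ |
| steps from $v$ to $j$ | $y_vp_{vj}x_j$ |
| starts at $v$ | $\xi_vx_v$ |
| ends at $v$ | $y_v\nu_v$ |
| visits to $v$ at open times | $y_v\hat\gamma_vx_v$ |

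Write $z_v=x_vu_v$. By the first two rows, $Q$ is the mass-weighted sum of

$$J(\omega)=c\sum_{t=0}^k|u_{v_t}|^2-\operatorname{Re}\Big(e^{\jmath\varphi}\sum_{t=0}^{k-1}\bar u_{v_t}u_{v_{t+1}}\Big).$$

We claim that every walk satisfies

$$J(\omega)\ge\tfrac12|u_{v_0}|^2+\tfrac12|u_{v_k}|^2-\delta\sum_{t\text{ open}}|u_{v_t}|^2. \tag{7}$$

Given this claim, the last three rows and (6) yield

$$Q\ge\sum_v\big(\tfrac12\xi_vx_v+\tfrac12y_v\nu_v-\delta y_v\hat\gamma_vx_v\big)|u_v|^2>0.$$

*Step 3: proof of (7).* Read $\omega$ while keeping a list, initially $(v_0)$. If the next node equals one of the last $m$ entries, cut the list back to that entry. Otherwise append the node. Entries at most $m$ positions apart are then always distinct. This procedure splits the steps of $\omega$ into erased cycles of length at most $m$ and a remaining walk $\omega'$ from $v_0$ to $v_k$.

An erased cycle of length $r$ contributes $\operatorname{Re}\,w^*(cI-e^{\jmath\varphi}\Pi)w$ to $J(\omega)$. Here $w$ lists the values of $u$ on the cycle, and $\Pi$ is the cyclic shift of order $r$. This contribution is nonnegative, because $\Pi$ is normal and its eigenvalues lie in $\Omega_{m,\delta}$. Using $|u_vu_j|\le(|u_v|^2+|u_j|^2)/2$ and $c\ge1-\delta$, we obtain

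$$J(\omega)\ge J(\omega')\ge\tfrac12|u_{v_0}|^2+\tfrac12|u_{v_k}|^2-\delta\sum_{v\text{ along }\omega'}|u_v|^2,$$

where the sum counts repetitions.

Time $k$ is open. It remains to show that if the step from time $t$ to $t+1$ is never erased, then $t$ is open. Suppose instead that a short return runs from $t$ to $t'$. At time $t'-1$, consider the part of the list beginning with the entry from which this step departs. It contains only nodes of the return, hence at most $m$ distinct values. By the distinctness property, it has at most $m$ entries. Reading $v_{t'}=v_t$ therefore cuts the list back to that entry and erases the step, a contradiction. $\square$

### 3.2 Choosing the Nodes to Delete

Fix $\varepsilon>0$. For $U\subseteq V$ and $v\in U$, define

$$G^U=(K_U+\varepsilon\Gamma_U)^{-1},\qquad f^U=\varepsilon G^U\Gamma_U\mathbf 1,\qquad h^U(j,v)=G^U_{jv}/G^U_{vv}.$$

Set $f^U_j=h^U(j,v)=0$ for $j\notin U$. We omit the superscript when $U$ is clear.

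These quantities have a probabilistic meaning. Stop the $P$-chain with probability $\varepsilon\gamma_j/(1+\varepsilon\gamma_j)$ at each visit to $j$, and discard it when it leaves $U$. Starting from $j$, it is stopped with probability $f_j$ and reaches $v$ with probability $h(j,v)$. In particular, $0<f_j\le1$ on $U$, and neither $f_j$ nor $G_{vv}$ increases when $U$ shrinks. Splitting according to whether $v$ is reached gives

$$f^U_j=f_j^{U\setminus v}+h^U(j,v)f^U_v,\qquad f_j^{U\setminus v}+h^U(j,v)\le1. \tag{8}$$

**Lemma 3.** *Let $v\in U$ and $0\le t<1$. If $Y=\{j:h(j,v)>t\}$ has at most $m$ elements, then $1/G_{vv}\ge(1-t)\gamma_v$.*

***Proof:*** Note that $v\in Y$. Let $g_j$ be the probability that the $P$-chain from $j$ reaches $v$ while staying in $Y$, with $g_v=1$ and $g_j=0$ off $Y$. The Markov property at the first exit from $Y\setminus v$ gives $h(j,v)\le t+(1-t)g_j$.

Put $r(v,Y)=\sum_jp_{vj}g_j$. Every first return inside $Y$ is short, so $1-r(v,Y)\ge\gamma_v$. Hence

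$$\frac1{G_{vv}}=1+\varepsilon\gamma_v-\sum_jp_{vj}h(j,v)\ge(1-t)\big(1-r(v,Y)\big)\ge(1-t)\gamma_v.\qquad\square$$

For $W\subseteq V$, put $\sigma_v=\sum_{j\in W}h(j,v)$. Define $\psi_v=1/(\sigma_vG_{vv})$ on $U\cap W$, and $\psi_v=0$ on $U\setminus W$.

**Lemma 4.** *For $0\le a\le1$, the set $\mathcal K(K_U)$ contains the diagonal matrix with entries*

$$X_v=(1-a)\frac{\varepsilon\gamma_v}{f_v}+a\psi_v-\varepsilon\gamma_v. \tag{9}$$

***Proof:*** For $a=0$, apply Lemma 1 to the identity $K_Uf=\varepsilon\Gamma_U(\mathbf 1-f)$.

For $a=1$, let $\mathbf 1_W$ be the indicator of $W$ on $U$, and take $y^\top=(\mathbf 1_W+\eta\mathbf 1)^\top G>0$ with $\eta>0$. Then $y^\top K_U\ge\mathbf 1_W^\top-\varepsilon y^\top\Gamma_U$. So $\mathcal K(K_U)$ contains $\operatorname{diag}(\mathbf 1_W(v)/y_v-\varepsilon\gamma_v)$. As $\eta\to0$ we have $y_v\to\sigma_vG_{vv}$, and closedness gives the claim.

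Convexity gives the other values of $a$. $\square$

By (8), deleting $v$ lowers $\sum_{j\in W}f_j$ by exactly $f_v\sigma_v$. *Greedy deletion on $W$ with threshold $\tau$* repeatedly deletes a node with $f_v\sigma_v>\tau$, recomputing $f$ and $\sigma$ each time. It makes at most $|W|/\tau$ deletions, and ends with

$$1/\sigma_v\ge f_v/\tau\qquad\text{for all }v\in U\cap W. \tag{10}$$

**Theorem 1.** *Let $0<\delta<1/q$. There is $U\subseteq V$ such that $P_U$ is confined to $\Omega_{m,\delta}$ and*

$$N-|U|\le\frac{\kappa N}{q},\qquad\text{where }\kappa=\frac{1+\sqrt{q\delta}}{1-\sqrt{q\delta}}.$$

*If $14q\delta\le1$, one can achieve $N-|U|\le N/q$.*

***Proof:*** *First bound.* Take $a=(\kappa-1)/(2\kappa)$ and $\varepsilon=a(1-a)\kappa/q$. Starting from $U=V$, run greedy deletion on $W=V$ with threshold $q/\kappa$. At most $\kappa N/q$ nodes are deleted.

Let $v$ be a remaining node. Fewer than $q$ nodes have $h(j,v)>\sigma_v/q$. So $1/G_{vv}\ge(1-\sigma_v/q)\gamma_v$, by Lemma 3 if $\sigma_v<q$ and trivially otherwise. With (10), this gives $\psi_v\ge\gamma_v(\kappa f_v-1)/q$. By (9) and the inequality of arithmetic and geometric means,

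$$\frac{X_v}{\gamma_v}\ge\frac{(1-a)\varepsilon}{f_v}+\frac{a\kappa f_v}{q}-\frac aq-\varepsilon\ge\varepsilon-\frac aq=\frac{(\kappa-1)^2}{4\kappa q}=:\frac1R.$$

Since $R+q=q(\kappa+1)^2/(\kappa-1)^2=1/\delta$, Lemmas 4 and 2 apply.

*Second bound.* Take $\varepsilon=2/(13q)$. Call a node $j\in V$ *covered* if $f_j\le2/5$. Covered nodes stay covered under further deletions. We delete in two phases, starting from $U=V$.

1. While some single deletion would cover at least $q$ additional nodes, make it. Let $U_1$ be the resulting set, and let $W$ be the set of nodes still uncovered.
2. Starting from $U_1$, run greedy deletion on $W$ with threshold $q$. Let $U$ be the final set.

The first phase deletes at most $(N-|W|)/q$ nodes, and the second at most $|W|/q$. The total is at most $N/q$.

Let $v\in U\cap W$, and put

$$t=\max\Big\{\frac35,\ \frac{2}{5f_v^{U_1}}\Big\}<1.$$

If $h^{U_1}(j,v)>t$, then (8) gives $f_j^{U_1}>2/5$ and $f_j^{U_1\setminus v}<2/5$. Deleting $v$ from $U_1$ would thus cover every such $j$ for the first time. Because the first phase has ended, there are at most $m$ such nodes. Lemma 3 now gives

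$$1/G^U_{vv}\ge1/G^{U_1}_{vv}\ge(1-t)\gamma_v.$$

Write $f=f_v^U\le f_v^{U_1}$. Using (10),

$$\psi_v\ge\frac{\gamma_v}{q}\min\Big\{\frac{2f}5,\ f-\frac25\Big\}.$$

This inequality also holds on $U\setminus W$, where $f\le2/5$ and its right side is nonpositive. Taking $a=1/3$ in (9), we find for every $v\in U$ that

$$\frac{X_v}{\varepsilon\gamma_v}\ge\frac13\min\Big\{\frac2f+\frac{13f}5,\ \frac2f+\frac{13f}2-\frac{13}5\Big\}-1. \tag{11}$$

The two expressions in the minimum are at least $2\sqrt{26/5}$ and $2\sqrt{13}-13/5$, respectively. Both numbers exceed $9/2$. Hence $X_v\ge\varepsilon\gamma_v/2=\gamma_v/(13q)$. Lemmas 4 and 2, with $R=13q$, complete the proof. $\square$

**Remark 1.** Let $m\ge71$ and $\delta=1-\cos(\pi/m)$. Then $14q\delta\le7\pi^2(m+1)/m^2<1$. Also, $\Omega_{m,\delta}$ is just the convex hull of the roots of unity of order at most $m$. For a stochastic matrix $A$, apply Theorem 1 to $(1-\eta)A$ and let $\eta\to0$ along a sequence on which $U$ is constant. This proves the matrix statement in the abstract. Direct sums of cyclic shifts of order $m+1$ show that the fraction $1/(m+1)$ is optimal.

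**Remark 2.** For rational $P$, a set attaining the second bound can be found in polynomial time, without computing $\Gamma$. The proof works with any diagonal $\tilde\Gamma\ge\Gamma$ satisfying $\tilde\gamma_v\le1.01(1-r(v,Y))$ at the at most $N$ pairs $(v,Y)$ to which Lemma 3 is applied. Indeed, the minimum in (11) still exceeds $9/2$ when $13$ is replaced by $13/1.01$.

Start with $\tilde\Gamma=I$. Whenever a pair violates the condition, reset $\tilde\gamma_v=1-r(v,Y)$ and restart. Each reset divides $\tilde\gamma_v$ by more than $1.01$, and $\tilde\gamma_v$ never falls below $1/(K^{-1})_{vv}$. So there are polynomially many resets.

For larger $\delta$ we use Lovász's partition argument [20].

**Lemma 5.** *For every integer $k\ge1$, there is $U$ with $|U|\ge N/k$ such that $P_U$ is confined to $\Omega_{1,1-1/k}$.*

***Proof:*** Let $y^\top=\mathbf 1^\top K^{-1}$, and put $w_{ij}=(y_ip_{ij}+y_jp_{ji})/2$ for $i\ne j$. Then $\sum_{j\ne i}w_{ij}<y_i(1-p_{ii})$.

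Partition $V$ into $k$ possibly empty classes so that the total weight $w$ inside classes is least. Each node has at most a fraction $1/k$ of its weight in its own class, since otherwise moving it would lower the total. Let $U$ be a largest class and $D=\operatorname{diag}(y_i)$. For $z\ne0$,

$$\operatorname{Re}(e^{\jmath\varphi}z^*DP_Uz)<\sum_{i\in U}y_i\Big(p_{ii}\cos\varphi+\frac{1-p_{ii}}k\Big)|z_i|^2\le\max\{\cos\varphi,1/k\}\,z^*Dz.\qquad\square$$

## 4 Networks with Stubborn Individuals

### 4.1 The Number of Stubborn Individuals

From now on $q$ and $\delta$ are the quantities of Section 2.3.

**Theorem 2.** *Suppose that Assumption 2 holds. If $\bar l\le l^*$, then $s_n=1$. If $\bar l>l^*$, the following hold for every $n$.*

1. *We have $\lceil n/q\rceil\le s_n\le1+6(n-1)/q$. If $q\delta<1$, the factor $6$ may be replaced by $(1+\sqrt{q\delta})/(1-\sqrt{q\delta})$.*
2. *If $14q\delta\le1$, then*
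$$s_n=\lceil n/q\rceil.$$
*This condition holds whenever $q\ge72$, and whenever $\delta\le10^{-3}$.*

*Every admissible network has a safe set whose size satisfies these upper bounds.*

***Proof:*** *Lower bound.* With $B=0$, the matrix (2) for $\lambda=1$ is singular. Thus $s_n\ge1$.

Let $\bar l>l^*$. Take a root who listens to nobody, together with $\lfloor(n-1)/q\rfloor$ disjoint rings of length $q$ and weight $\alpha$. Let every individual other than the root, including any left over, listen to the root with weight $\eta$. The matrices (2) are block triangular. The root must be stubborn, since otherwise its block for $\lambda=1$ is zero.

Choose $k$ and a $q$-th root of unity $\mu$ with $\operatorname{Re}(e^{\jmath\theta_k}\mu)>c_k(\bar l)$. A ring without stubborn members gives (2) the eigenvalue

$$\lambda_k\alpha(1-\mu)+1-\lambda_k+\eta\lambda_k.$$

By (3), its real part is negative when $\alpha<\bar l$ is close to $\bar l$ (or large, if $\bar l=\infty$) and $\eta\in(0,\bar l-\alpha)$ is small. Every ring therefore needs a stubborn member, and

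$$s_n\ge1+\lfloor(n-1)/q\rfloor=\lceil n/q\rceil.$$

*From confinement to safety.* Consider any admissible network, and let $V$ consist of everyone except one root. Take $\ell=\bar l$ if this is finite, and otherwise take any $\ell>\max_il_{ii}$. The matrix $P=I-\mathcal L_V/\ell$ is substochastic. By Assumption 1, its spectral radius is less than $1$.

Suppose that $P_U$ is confined to $\Omega$, with diagonal matrix $D$. We show that the set $S$ of all individuals outside $U$ is safe. By (3) and $c_k(\ell)\ge c_k(\bar l)$, the Hermitian part of

$$D\big(\lambda\mathcal L_U+(1-\lambda)I\big)$$

is positive definite for every nonzero eigenvalue $\lambda$ of $C$. The same is clear for $\lambda=0$.

Extend $D$ by ones on $S$. By a Schur complement argument, the Hermitian part of $D(\lambda\mathcal L+(1-\lambda)I)$ becomes positive definite, for all these $\lambda$, when a large enough $b^*$ is added to its diagonal on $S$. Further nonnegative diagonal terms preserve this property. So all eigenvalues of (2) have positive real part whenever $b_i\ge b^*$ on $S$.

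*Upper bounds.* If $\delta\le1-1/k$, then $\Omega\supseteq\Omega_{1,1-1/k}$. Lemma 5 gives a safe set with

$$n-|S|\ge(n-1)/k. \tag{12}$$

For $\bar l\le l^*$ we have $\delta=0$, and $k=1$ gives $s_n=1$.

If $0<q\delta<1$, then $\Omega\supseteq\Omega_{q-1,\delta}$. Theorem 1 gives $|S|\le1+\kappa(n-1)/q$. When $14q\delta\le1$, it gives $|S|\le1+\lfloor(n-1)/q\rfloor=\lceil n/q\rceil$.

The factor $6$ follows in three cases:

- For $q\le6$, take $U=\emptyset$.
- For $7\le q\le12$, (4) gives $\delta\le1/2$, so (12) applies with $k=2$.
- For $q\ge13$, (4) gives $q\delta\le13\pi^2/288<25/49$, so $\kappa<6$.

Finally, if $q\ge72$, then (4) gives $14q\delta\le7\pi^2\cdot72/71^2<1$. If $q\le71$ and $\delta\le10^{-3}$, then $14q\delta\le0.994$. $\square$

Combining Theorem 2 with (5), and with the fact that $\delta\to0$ as $\bar l\downarrow l^*$, gives the following.

**Corollary 1.** *Suppose that Assumption 2 holds and $\theta>0$.*

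1. *For all $\bar l$ in some interval $(l^*,l^{**})$ and all $n$, we have $s_n=\lceil n/q\rceil$.*
2. *If $\bar l=\infty$ and $\theta\le\pi/71$, then $s_n=\lceil n/(\lfloor\pi/\theta\rfloor+1)\rceil$ for all $n$.*

**Remark 3.** Theorem 2 identifies $l^*$ as the tight network-independent rate. Up to $l^*$, one stubborn root suffices for every network. Beyond $l^*$, a positive fraction of the population can be necessary.

### 4.2 Strongly Oscillatory Logic Matrices

For large $\theta$, rings cease to be the worst networks.

**Theorem 3.** *Suppose that Assumption 2 holds, $\bar l=\infty$ and $0<\theta<\pi/2$. Then*

$$\tfrac12(n-1)\cos\theta\le n-s_n\le52\,(\pi/2-\theta)\,n+12.$$

***Proof:*** The first inequality follows from (12) with $k=\lceil1/\cos\theta\rceil$.

For the second, put $\chi=\pi/2-\theta$ and $k=\lfloor1/(4\chi)\rfloor$. We may assume $k\ge13$, since otherwise $52\chi>1$. Take a root who listens to nobody, and divide the others into $\lceil(n-1)/k\rceil$ groups of size at most $k$. Within a group, let $a_{ij}=3\alpha$ for $j>i$ and $a_{ij}=\alpha$ for $j<i$. Each member also listens to the root, with the weight that makes $l_{ii}=3k\alpha$.

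We show that, for large $\alpha$, a group with at least $13$ non-stubborn members is unstable whatever the other $b_i$ are. This suffices, because the root must be stubborn and $12/k\le52\chi$.

Let $\lambda=|\lambda|e^{\jmath\theta}$ be an eigenvalue of $C$. A matrix with diagonal entries $p_i$, entries $-3$ above the diagonal and entries $-1$ below it has determinant

$$\tfrac12\Big(3\prod_i(p_i+1)-\prod_i(p_i+3)\Big).$$

(To see this, add a constant to every entry. The determinant is affine in that constant, and the matrix is triangular when it equals $1$ or $3$.) Consequently $s$ is an eigenvalue of $M$ if

$$\prod_i\frac{w+\beta_i+e^{\jmath\theta}}{w+\beta_i-e^{\jmath\theta}}=3,\quad\text{where }\ w=(3k+2)e^{\jmath\theta}+\frac{s+1-\lambda}{\alpha|\lambda|},\quad\beta_i=\frac{b_i}{\alpha|\lambda|}. \tag{13}$$

The product is over the group. Since $(3k+2)\cos\theta<1$, we can fix $\alpha$, independently of $B$, so that $\operatorname{Re}w>1$ implies $\operatorname{Re}s>0$.

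For $\operatorname{Re}w\ge1$ and $\theta\le\vartheta\le\pi/2$, define, with principal logarithms,

$$F_\vartheta(w)=\sum_i\big[\log(w+\beta_i+e^{\jmath\vartheta})-\log(w+\beta_i-e^{\jmath\vartheta})\big].$$

The arguments of the logarithms have real part at least $51/52$. So $F_\vartheta$ is analytic, vanishes at infinity, and satisfies $|\partial F_\vartheta/\partial\vartheta|\le3k$. Hence $|F_\theta-F_{\pi/2}|\le3/4$.

At $w=1+\jmath t$, the $i$-th term of $F_{\pi/2}$ is

$$\frac12\log\frac{r_i^2+(t+1)^2}{r_i^2+(t-1)^2}+\jmath\Big(\arctan\frac{t+1}{r_i}-\arctan\frac{t-1}{r_i}\Big),\qquad r_i=1+\beta_i.$$

Its real part is odd in $t$ and positive for $t>0$. Its imaginary part is even and strictly decreasing in $|t|$. Thus $F_{\pi/2}(1+\jmath t)$ traces a simple closed curve, whose interior is swept out by the horizontal segments joining the points with parameters $\pm t$.

Consider $1\le t\le2$. Each term with $\beta_i=0$ has real part at least $\frac12\log5$ there, and its imaginary part falls by $\arctan2-\arctan\frac12>0.64$. With $13$ such terms, the real part of the sum exceeds $10$ and the imaginary part falls by more than $2\pi+2$. The curve therefore encloses a unit disc centred at $\log3+2\pi\jmath p$, for some integer $p$.

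It follows that $F_\theta(1+\jmath t)$ also winds around this centre. By the argument principle, $F_\theta$ takes that value at some $w$ with $\operatorname{Re}w>1$. This solves (13) with $\operatorname{Re}s>0$. $\square$

### 4.3 Heterogeneous Logic Matrices

Now let individual $i$ use a personal logic matrix $C_i$ in both places where $C$ occurs in (1). Write $\Sigma(\varphi)=\{re^{\jmath t}:r\ge0,\ |t|\le\varphi\}$.

**Assumption 3.** For some $\theta\in(0,\pi/4)$, every $C_i$ is invertible and satisfies, for all $z\in\mathbb C^d$,

$$z^*C_i^{-1}z\in\Sigma(\theta),\qquad z^*(C_i^{-1}-I)z\in\Sigma(\pi/2-\theta).$$

The matrices need not commute or share a fixed vector.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, and let $q=\lfloor\pi/\theta\rfloor+1$. There is a safe set of size at most $1+6(n-1)/q$, and of size at most $\lceil n/q\rceil$ if $\theta\le\pi/71$. The set and the level $b^*$ depend only on the network and on $\theta$.*

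***Proof:*** Run the construction of Theorem 2 with $\Omega=\{\mu:\operatorname{Re}(e^{\pm\jmath\theta}\mu)\le\cos\theta\}$. It gives a set $S$ of the stated size, a positive diagonal $D=\operatorname{diag}(d_i)$, and a level $b^*$. These can be chosen so that the Hermitian part of $e^{-\jmath\theta}D\mathcal L+\cos(2\theta)DB$ is positive definite whenever $b_i\ge b^*$ on $S$.

Suppose that the system has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. By conjugation we may take $\operatorname{Im}s\ge0$. An eigenvector $(z_i)$ satisfies

$$\sum_jl_{ij}z_j+b_iC_i^{-1}z_i+sC_i^{-1}z_i+(C_i^{-1}-I)z_i=0.$$

Multiply by $e^{-\jmath\theta}d_iz_i^*$, sum over $i$, and take real parts. By Assumption 3, the last two terms contribute nonnegative amounts. The second contributes at least $\cos(2\theta)\sum_id_ib_i\|z_i\|^2$, since $|z_i^*C_i^{-1}z_i|\ge\|z_i\|^2$. The total is therefore positive, a contradiction. $\square$

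## 5 Examples

**The logic matrix of [1, Section 5].** Its eigenvalues are $1$ and approximately $0.15\pm0.747\jmath$, so $\theta\approx78.6^\circ$ and $l^*\approx1.390$. Theorem 2 and (12) give the following values for every $n$.

| $\bar l$ | $\delta$ (rounded) | $q$ | $s_n$ |
|---|---|---|---|
| 1.38 | 0 | $\infty$ | $1$ |
| 1.40 | 0.0058 | 9 | $\lceil n/9\rceil$ |
| 1.41 | 0.0115 | 5 | $\lceil n/5\rceil$ |
| 3 | 0.431 | 3 | between $\lceil n/3\rceil$ and $\lceil n/2\rceil$ |

The last rate is the one used in the unstable simulation of [1].

**Weak circular reasoning.** Let $C=0.96I+0.04\Pi$, where $\Pi$ cyclically permutes three topics. Then $\pi/\theta\approx85.3$. With unlimited rates, the worst-case number of stubborn individuals is exactly $\lceil n/86\rceil$.

**Misplaced stubbornness.** Take four individuals with $a_{12}=a_{23}=a_{34}=\alpha$ and $(a_{41},a_{42},a_{43})=\alpha(1,8,18)/27$. The Laplacian has eigenvalues $0$ and $4\alpha/3$, the latter three times. Let $C$ have eigenvalues $1$ and $e^{\pm\jmath\theta}$ with $\theta=85^\circ$. Without stubbornness, the consensus condition of [1] holds for every $\alpha>0$.

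Deleting the first row and column of $\mathcal L$ leaves two eigenvalues close to $\alpha(1.49\pm0.24\jmath)$, whose arguments exceed $9^\circ$ in absolute value. As $b_1\to\infty$, three eigenvalues of (2) tend to those of its corresponding principal submatrix. So for large $\alpha$, making individual $1$ very stubborn destabilises a network that would otherwise reach consensus.

## 6 Conclusions

For fixed networks with a spanning tree, the shortest ring that can be overloaded determines the worst-case number of stubborn individuals within a factor of six. It determines the number exactly when $14q\delta\le1$. Theorem 3 shows that the exact formula fails for $q=3$ when rates are unlimited, $\theta$ is near $\pi/2$ and $n$ is large. The constant $14$ is probably not optimal, and the full range of validity of the formula remains open. The required level $b^*$ depends on the weights, and the trade-off between that level and the number of stubborn individuals is also left open.
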